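# Stacking Online Learners on Their Own Training Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

*Two-layer methods for multiple cues train one online learner per cue and learn the combination weights from the same stream. Ideally the weights would be as good as those fitted on test data, once the learners have finished and their hypotheses have been averaged. We determine how closely this ideal can be approached with $F$ arbitrary online learners and $n$ examples.*

*For Lipschitz, $\beta$-smooth losses the optimal excess risk is $\sqrt{\min\{\beta,\sqrt F,n^{1/3}\}/n}$. Reusing the stream is therefore free for the logistic loss, but not for the hinge loss. For the square loss the optimal rate is $\min\{F^{1/3}n^{-2/3},n^{-1/2}\}$, and it is $(\ln F/n)^{2/3}$ for competing with the best single cue. Upper and lower bounds match up to absolute constants. Our algorithms never retrain the first layer, while the lower bounds allow unlimited cross-validation.*

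## 1. Introduction

A simple way to integrate several cues is to learn a classifier for each of them and let a second layer weigh their confidences. Jie, Orabona and Caputo [1] made both layers online, so that they are trained together in one pass. To obtain a final predictor they average over time, observing that the inputs of the second layer are not i.i.d. They then compare their weights experimentally with the best weights fitted on the test set.

This comparison raises a theoretical question. *If the first layer has consumed the whole stream, how close can a second layer come to the best combination of the averaged classifiers?*

No example is left for validation. However, an average moves slowly. Most of it was fixed long ago and can be tested on many later examples. Its recent part can be tested on only a few, but that part is small. We turn this observation into an algorithm, STAVE (Stacking by Telescoped Average Validation Estimates), and prove that it is optimal.

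| Problem | With $n$ extra examples | Hold-out bound | Same stream (optimal) |
|---|---|---|---|
| Smooth loss | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Lipschitz loss | $n^{-1/2}$ | $n^{-1/3}$ | $F^{1/4}n^{-1/2}\wedge n^{-1/3}$ |
| Square loss | $F/n\wedge n^{-1/2}$ | $\sqrt{F/n}\wedge n^{-1/3}$ | $F^{1/3}n^{-2/3}\wedge n^{-1/2}$ |
| Square loss, best cue | $\ln F/n$ | $\sqrt{\ln F/n}$ | $(\ln F/n)^{2/3}$ |

*Table 1. Orders of the excess risk, where $\wedge$ denotes the minimum. The last column is the contribution of this paper.*

### 1.1. Two Layers and One Stream

Stacking goes back to Wolpert [3]. It builds the training set of the second layer by cross-validation, whose cost is one motivation for the one-layer method of Orabona, Jie and Caputo [2]. When the first layer is independent of the validation data, the optimal rates are classical [4, 5] and appear in the first column of rates in Table 1.

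Without extra data, one can freeze the averages $m$ rounds early and validate on the remaining examples. Freezing changes the risk by $O(m/n)$, and optimizing over $m$ gives the hold-out column. To our knowledge, this is the best guarantee for our problem that follows from earlier work.

Progressive validation [6], online-to-batch conversion [7] and the online super learner [8] need no hold-out. They measure the *average of the risks* of the hypotheses, which can exceed the *risk of the average* by a constant. Aggregation without sample splitting is understood for affine estimators [9, 10], but we assume nothing about the learners beyond boundedness. Luo and Barber [11] prove limits on black-box evaluation of learning algorithms, whereas our target is a particular fitted model.

Several of our tools are borrowed. Telescoping over geometric sample sizes is the principle of multilevel Monte Carlo [12], and a related device appears in robust streaming [13]. The slow motion of averages is exploited in [14]. Section 3.1 uses control variates with sample splitting, in the spirit of [15]. Section 3.2 adapts the star and midpoint estimators [16, 17].

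Section 2 defines the problem. Section 3 presents the algorithms and their guarantees, and Section 4 gives the reduction behind the lower bounds. The remaining proofs are in the appendices.

## 2. The Same-Stream Problem

### 2.1. Definitions

**Notations.** The examples $(x_t,y_t)$, $t=1,\dots,n$, are i.i.d. with law $P$, and $n\ge5$. We write $P[g]$ for the mean of $g$ on a fresh example, and $\|g\|_P^2=P[\|g\|^2]$. Unmarked norms are Euclidean for vectors and Frobenius for matrices. The unit ball of $\mathbb R^F$ is $\mathbb B$. The largest power of two not exceeding $a$ is $\langle a\rangle$. The letters $c,C$ denote positive absolute constants.

**First layer.** The $F$ online learners produce $f_t:\mathbb X\to\mathbb R^F$, which may depend in any way on the first $t-1$ examples. Put
$$h_t=\frac1n\sum_{s\le t}f_s,$$
so that $h_n$ is the vector of averaged classifiers.

**Second layer.** A second layer is a possibly randomized rule that receives the training set and the code of the first layer, and returns a predictor
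$$\hat g(x)=\psi(f_1(x),\dots,f_n(x)).$$
It is *linear* if $\hat g=\hat\omega\cdot h_n$ for some $\hat\omega\in\mathbb R^F$. With $L(g)=P[\ell(g(x),y)]$, its excess risk is
$$\mathcal E=\mathbb E\Big[L(\hat g)-\min_{\omega\in\Omega}L(\omega\cdot h_n)\Big].$$
By default $\Omega=\mathbb B$ and $\|f_t(x)\|\le1$. In the *selection* problem, $\Omega=\{e_1,\dots,e_F\}$ and we assume only $\|f_t(x)\|_\infty\le1$.

Our upper bounds hold for every first layer and every $P$. We call such a rate $\rho$ *optimal* if there is a first layer on which every second layer has $\mathcal E\ge c\rho$ for some $P$.

**Loss functions.** A loss is *$\beta$-smooth* if $\ell(\cdot,y)$ is 1-Lipschitz and has a $\beta$-Lipschitz derivative. For $\beta=\infty$ only the first condition is required. We assume that $\ell(0,y)$ is integrable. Three examples will be used.

- The Huber loss is $\varphi_\beta(p-y)$, where $\varphi_\beta(z)=\beta z^2/2$ for $|z|\le1/\beta$, and $\varphi_\beta(z)=|z|-1/(2\beta)$ otherwise. For $\beta=\infty$ it is the absolute loss.
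- The hinge loss is $\max\{0,\frac12-yp\}$, with $y=\pm1$. The margin $\frac12$ places the kink inside the range of the predictions.
- The square loss is $(p-y)^2$, with $|y|\le1$.

### 2.2. Why the Online Confidences Are Not Enough

Let the label and each cue $x^j$ be signs, and put $\mu_j=P[yx^j]$. A linear Passive-Aggressive learner started at zero has $f_{t+1}^j(x)=y_tx_t^jx^j$, so $h_n^j(x)\to\mu_jx^j$.

Take one cue and the square loss. The average risk of the hypotheses $\omega f_t$ tends to $1-2\omega\mu^2+\omega^2$. Progressive validation therefore selects $\omega=\mu^2$ in the limit, while the best weight for $h_n$ is $1$.

Training on the confidences *after* the update, as in [1], does not repair this. With the base learner above, every updated confidence equals $y_t$, so the second layer of [1] settles on equal positive weights. Let $x^1=y$, and let $x^2=x^3$ agree with $y$ with probability $0.8$. The averaged predictor tends to a positive multiple of $x^1+1.2x^2$. Its error rate is $20\%$, although the first cue is perfect.

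## 3. The STAVE Algorithm

Fix a window $m=2^r\le n$. For $k=0,\dots,r$, let $P_k$ be the empirical mean over the last $2^k$ examples, and define the snapshot
$$H_k=h_{n-2^k+1}.$$
Then $H_0=h_n$, and $H_k$ is independent of the examples in $P_k$. For $k<r$, the difference $v_k=H_k-H_{k+1}$ satisfies
$$\|v_k(x)\|\le\epsilon_k:=2^k/n .$$
We estimate the risk of the oldest snapshot on the whole window. Each later change in risk is estimated on the examples that follow it.

> **Algorithm 1** STAVE
>
> 1. **Input:** window $m=2^r$.
> 2. Run the first layer once, saving $H_r,\dots,H_0$ and the last $m$ examples.
> 3. Form
> $$\hat L(\omega)=P_r[\ell(\omega\cdot H_r,y)]+\sum_{k<r}P_k\big[\ell(\omega\cdot H_k,y)-\ell(\omega\cdot H_{k+1},y)\big].$$
> 4. **Return** a minimizer $\hat\omega$ of $\hat L$ over $\Omega$.

**Theorem 1.** *Let $1\le\beta\le\infty$ and $\kappa=\min\{\beta,\sqrt F,n^{1/3}\}$. For every $\beta$-smooth loss, Algorithm 1 with $m=\langle n/\kappa\rangle$ satisfies*
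$$\mathcal E\le C\sqrt{\kappa/n}.$$
*This rate is optimal for the Huber loss $\varphi_\beta$. With $\beta=\infty$, it is also optimal among linear second layers for the hinge loss.*

***Proof.*** *See Appendices A and D.*

The stream is thus worth a validation set of $n/\kappa$ fresh examples. For the logistic loss this is a constant fraction of the stream, whatever the number of cues and however much the learners overfit. For the hinge loss its value falls as $n/\sqrt F$, down to $n^{2/3}$. With independent validation data, smoothness has no such effect on the worst-case rate.

### 3.1. The Square Loss

Curvature permits faster rates, but there is a new obstacle. The learners see the window while they finish their averages. They can therefore flatten the risk in exactly the direction where the estimate for $H_r$ is least accurate.

To counter this, we regress each $v_k$ on $H_r$. The fitted part is estimated together with $H_r$, so that cancelling a direction also cancels its estimation error.

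We estimate the gradient of the risk. With $z_k=(y,H_k)\in\mathbb R^{F+1}$ and $\tilde\omega=(-1,\omega)$, the gradient equals $2\Gamma\tilde\omega$, where $\Gamma=P[h_nz_0^\top]$. For a vector-valued function $a$, define
$$T_k(a)=P_k[az_k^\top]+\sum_{j<k}P_j[a(z_j-z_{j+1})^\top].$$
For $k\ge1$, let $P'_k$ be the empirical mean over the *first half* of the last $2^k$ examples.

> **Algorithm 2** STAVE with control variates
>
> 1. **Input:** window $m=2^r$. Set $u=H_r$ and $\lambda=F/m$.
> 2. Set $W=(P'_r[uu^\top]+\lambda I)^{-1}$.
> 3. Set $B_k=P'_k[v_ku^\top]W$ for $1\le k<r$, and $B=\sum_kB_k$.
> 4. Set $\hat\Gamma=(I+B)T_{r-1}(u)+\sum_{k=1}^{r-1}T_{k-1}(v_k-B_ku)$.
> 5. **Return** $\omega\in\mathbb B$ such that $(\omega-\omega')^\top\hat\Gamma\tilde\omega\le0$ for all $\omega'\in\mathbb B$.

The point in line 5 exists by Brouwer's theorem, applied to the map that projects $\omega-\hat\Gamma\tilde\omega$ onto $\mathbb B$. It solves a linear system with one scalar Lagrange multiplier.

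**Theorem 2.** *For the square loss, the optimal rate is*
$$\min\{F^{1/3}n^{-2/3},\,n^{-1/2}\}.$$
*For $F\le\sqrt n$ it is attained by Algorithm 2 with $m=\langle(Fn)^{2/3}\rangle$. Otherwise it is attained by Algorithm 1 with $m=\langle n\rangle$.*

***Proof.*** *See Appendices B and D.*

Even for $F=1$, where the task is to rescale one averaged classifier, the usual rate $1/n$ becomes $n^{-2/3}$.

### 3.2. Competing with the Best Cue

For selection we use $\hat L$ from Algorithm 1 and the empirical distances $\hat S_{ij}=P_r[(H_r^i-H_r^j)^2]$.

> **Algorithm 3** STAVE for selection
>
> 1. Choose $i$ minimizing $\hat L(e_i)$.
> 2. Choose $j$ minimizing $\hat L(e_j)-\hat S_{ij}/8$.
> 3. **Return** $(h_n^i+h_n^j)/2$.

**Theorem 3.** *Let $2\le F\le e^n$. For selection with the square loss, the optimal rate is $(\ln F/n)^{2/3}$. It is attained by Algorithm 3 with $m=\langle n^{2/3}(\ln F)^{1/3}\rangle$.*

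***Proof.*** *See Appendices C and D.*

## 4. Lower Bounds

The lower bounds share one mechanism. A learner can adopt, $m$ rounds before the end, a feature about which the earlier examples say nothing. This feature enters the average with weight $m/n$, and only $m$ examples are available to judge it.

Fix $1\le m\le n$ and put $\epsilon=m/n$. Consider a finite family of finitely supported laws $Q_\sigma$ of triples $(A,D,y)$, with $A,D\in\mathbb R^F$. We require that $A$ and $A+D$ obey the norm bound on the confidences, and that **the law of $(A,y)$ does not depend on $\sigma$**.

In the *auxiliary problem*, $\sigma$ is uniform. A rule receives $m$ examples from $Q_\sigma$ and returns a function of $(A,D)$. It competes with the predictors $\omega\cdot(A+\epsilon D)$, $\omega\in\Omega$.

**Lemma 1.** *Suppose that the loss is nonnegative and, for the labels involved, at most $4$ on $[-1,1]$. If every rule for the auxiliary problem has expected excess risk at least $\rho>0$, then there is a first layer on which every second layer has $\mathcal E\ge\rho/2$ for some $P$. The same holds when both problems are restricted to linear rules.*

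***Proof.*** Draw independent uniform parameters $\sigma_1,\sigma_2,\dots$, which define a random distribution $P$ as follows. An input is $x=(A,D_1,D_2,\dots)$, and every cue is a copy of $x$. The pair $(A,y)$ has the common law. Given this pair, the $D_k$ are independent, with laws $Q_{\sigma_k}(\cdot\mid A,y)$. Finally, each $D_k$ is independently replaced by an erasure symbol with probability $\pi>0$.

Let $K$ be the first index that is erased in all of the first $n-m$ examples. It is finite almost surely. The first layer outputs $f_t=A$ for $t\le n-m$ and $f_t=A+D_K$ afterwards, reading an erasure as zero. Hence $h_n=A+\epsilon D_K$.

The index $K$ depends only on the erasures. So $\sigma_K$ is uniform and independent of the erasures and of the other parameters.

From $m$ examples of $Q_\sigma$ we can now simulate the entire training set with $\sigma_K=\sigma$, without knowing $\sigma$. Draw the erasures, the other parameters and the first $n-m$ pairs $(A,y)$. Use the given examples as the last $m$ triples $(A,D_K,y)$, draw the other coordinates, and apply the erasures. The first $n-m$ values of $D_K$ are erased, so they are not needed.

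At a test point, all confidences are functions of $(A,D_K)$. A second layer therefore yields a rule for the auxiliary problem. Separating the event that $D_K$ is erased at the test point, we find that the mean of $\mathcal E$ over $P$ is at least $(1-\pi)\rho-4\pi$. This exceeds $\rho/2$ for small $\pi$. ∎

## 5. Conclusions and Discussion

An averaged online learner can be validated on the stream that trained it, at a cost set by the loss. The cost is a constant factor for smooth losses at the rate $n^{-1/2}$. It grows with the number of cues for losses with a kink, and it turns the fast rate $n^{-1}$ into $n^{-2/3}$. The upper bounds use only that $h_t$ is bounded, is determined by the past, and moves by at most $1/n$ per round. They therefore also apply to moving averages, with $n$ replaced by a constant fraction of their time scale.

Some questions remain open. The objective of Algorithm 1 need not be convex, and we do not give a polynomial-time method for general losses and growing $F$. For the hinge loss, nonlinear second layers might do better than linear ones. Finally, the learners in Lemma 1 are designed to be difficult, and particular learners such as the Projectron++ used in [1] may allow faster rates.

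## Appendix A. Upper Bound in Theorem 1

We use Maurer's inequality [18]. Let $\xi_i,\xi_{il}$ be independent uniform signs. If real functions $\phi_i$ and vector-valued functions $V_i$ satisfy $|\phi_i(\omega)-\phi_i(\omega')|\le\|V_i(\omega)-V_i(\omega')\|$, then
$$\mathbb E\sup_\omega\sum_i\xi_i\phi_i(\omega)\le\sqrt2\,\mathbb E\sup_\omega\sum_{i,l}\xi_{il}V_{il}(\omega).$$

**Lemma 2.** *Let the loss be $\beta$-smooth, with $\beta\ge1$. Fix functions $u,v$ with $\|u\|,\|u+v\|\le1$ and $\|v\|\le\epsilon$ pointwise. Put $\phi_\omega=\ell(\omega\cdot(u+v),y)-\ell(\omega\cdot u,y)$. If $\hat P$ is the empirical mean over $s$ fresh examples, then*
$$\mathbb E\sup_{\omega\in\mathbb B}|(\hat P-P)\phi_\omega|\le\frac{C\epsilon}{\sqrt s}\min\Big\{\beta,\ \sqrt{F\ln\big(2+\tfrac1{F\epsilon^2}\big)},\ \sqrt s\Big\}.$$

***Proof.*** The third bound follows from $|\phi_\omega|\le\epsilon$. For the others, symmetrization and $\phi_0=0$ reduce the task to bounding
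$$\mathcal R=\frac1s\mathbb E_\xi\sup_\omega\sum_i\xi_i\phi_\omega(x_i,y_i).$$

For $|b|\le\epsilon$, the function $\ell(a+b,y)-\ell(a,y)$ is $\beta\epsilon$-Lipschitz in $a$ and 1-Lipschitz in $b$. Apply Maurer's inequality with $V_i(\omega)=\sqrt2(\beta\epsilon\,\omega\cdot u(x_i),\ \omega\cdot v(x_i))$. This gives the first bound:
$$s\mathcal R\le2\,\mathbb E\Big\|\sum_i\big(\xi_{i1}\beta\epsilon\, u(x_i)+\xi_{i2}v(x_i)\big)\Big\|\le2\epsilon\sqrt{s(\beta^2+1)}.$$

For the second, let $\Sigma=2\hat P[uu^\top+(u+v)(u+v)^\top]$. Then $\operatorname{tr}\Sigma\le4$, and
$$\hat P[(\phi_\omega-\phi_{\omega'})^2]\le(\omega-\omega')^\top\Sigma(\omega-\omega').$$
The ellipsoid $\{\omega:\omega^\top(I+\Sigma/\eta^2)\omega\le1\}$ lies in $\mathbb B$. Comparing volumes in a maximal packing, we can cover $\mathbb B$ by at most
$$3^F\det(I+\Sigma/\eta^2)^{1/2}\le\big(9+36/(F\eta^2)\big)^{F/2}$$
of its translates. Their centers give an empirical $\eta$-cover of the functions $\phi_\omega$. Dudley's entropy integral yields
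$$\mathcal R\le \frac C{\sqrt s}\int_0^\epsilon\sqrt{F\ln\big(9+36/(F\eta^2)\big)}\,d\eta .$$
The logarithm exceeds its value at $\eta=\epsilon$ by at most $2\ln(\epsilon/\eta)$, which proves the second bound. ∎

Now define
$$\Delta_k=\sup_{\omega\in\Omega}\big|(P_k-P)[\ell(\omega\cdot H_k,y)-\ell(\omega\cdot H_{k+1},y)]\big|,\qquad\Delta=\sum_{k<r}\Delta_k .$$
If the empirical means in $\hat L(\omega)$ are replaced by $P$, the sum telescopes to $L(\omega\cdot h_n)$. Hence
$$\mathcal E\le2\,\mathbb E\sup_{\omega\in\mathbb B}\big|(P_r-P)[\ell(\omega\cdot H_r,y)-\ell(0,y)]\big|+2\,\mathbb E\Delta .$$
The first term is at most $C/\sqrt m$, by symmetrization and contraction. To bound $\Delta_k$, condition on the first $n-2^k$ examples and apply Lemma 2 with $u=H_{k+1}$ and $v=v_k$. Recall that $\kappa m\le n$.

- If $\kappa=\beta$, then $\mathbb E\Delta\le C\beta\sqrt m/n\le C/\sqrt m$.
- If $\kappa=\sqrt F$, then $\epsilon_k\sqrt F\le2^{k-r}$. Since $a\sqrt{\ln(2+a^{-2})}\le Ca^{3/4}$ on $(0,1]$, we get $\mathbb E\Delta_k\le C2^{(k-r)/4}/\sqrt m$.
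- If $\kappa=n^{1/3}$, then $\mathbb E\Delta\le Cm/n\le C/\sqrt m$.

In each case $\mathcal E\le C/\sqrt m$, and $m>n/(2\kappa)$. ∎

## Appendix B. Upper Bound in Theorem 2

For $|p|,|y|\le1$, the square loss equals $4\varphi_{1/2}(p-y)$. Theorem 1 with $\beta=1$ therefore gives the rate $n^{-1/2}$. From now on assume $F\le\sqrt n$.

Let $\mathcal F_k$ be generated by the first $n-2^k$ examples. Then $W$ is $\mathcal F_{r-1}$-measurable and $B_k$ is $\mathcal F_{k-1}$-measurable. Put
$$G=P[uu^\top],\quad G_\lambda=G+\lambda I,\quad w=G_\lambda^{-1/2}u,\quad\tau=\|G_\lambda^{1/2}WG_\lambda^{1/2}\|_{\rm op}.$$
Since $P[ww^\top]\preceq I$, every scalar- or vector-valued function $a$ satisfies
$$\|P[aw^\top]\|\le\|a\|_P,\qquad\text{and moreover}\qquad\|w\|_P^2\le F.\tag{1}$$

**Step 1: the telescoped means.** Write $E_k(a)=T_k(a)-P[az_0^\top]$. For $\mathcal F_k$-measurable $a$, this is a sum of centered empirical means, each of a function independent of the examples used. By Minkowski's inequality,
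$$\mathbb E\big[\|E_k(a)\|^2\mid\mathcal F_k\big]^{1/2}\le\|a\|_P\Big(\sqrt2\,2^{-k/2}+\sum_{j<k}\epsilon_j2^{-j/2}\Big)\le4\cdot2^{-k/2}\|a\|_P.\tag{2}$$

**Step 2: $\mathbb E\tau^2\le C$.** We use the matrix Chernoff bound [19]. The average of $s$ i.i.d. positive semidefinite $F\times F$ matrices, with mean $I$ and operator norm at most $R$, is $\succeq I/2$ except with probability $Fe^{-s/(8R)}$.

Fix $t\ge2$, and put $\mu=(t-1)\lambda$ and $\hat G=P'_r[uu^\top]$. If $2\hat G\succeq G-\mu I$, then $t(\hat G+\lambda I)\succeq G_\lambda$, and so $\tau\le t$. This condition always holds for $\mu\ge1$, because $G\preceq I$. For $\mu<1$, apply the Chernoff bound to $G_\mu^{-1/2}(uu^\top+\mu I)G_\mu^{-1/2}$, with $R=2/\mu$ and $s=m/2$. In both cases,
$$\Pr(\tau>t)\le Fe^{-(t-1)F/32}.$$
For $t\ge65$ this is at most $e^{-(t-1)/64}$, which proves the claim.

**Step 3: the error of $\hat\Gamma$.** We have $h_n=(I+B)u+\sum_{k=1}^{r-1}(v_k-B_ku)+v_0$. Consequently,
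$$\hat\Gamma-\Gamma=(I+B)G_\lambda^{1/2}E_{r-1}(w)+M,\qquad M=\sum_{k=1}^{r-1}E_{k-1}(v_k-B_ku)-P[v_0z_0^\top].$$

We first bound $M$. The definition of $B_k$ gives $\|B_ku\|_P\le\tau\|P'_k[v_kw^\top]\|$. By (1),
$$\mathbb E\big[\|P'_k[v_kw^\top]\|^2\mid\mathcal F_k\big]\le\epsilon_k^2(1+2F/2^k).$$
By (2) and Step 2, the $k$-th summand of $M$ has expected norm at most $C(2^{k/2}+\sqrt F)/n$. The last term has norm at most $\sqrt2/n$. Since $F^2\le2m$,
$$\mathbb E\|M\|\le C(\sqrt m+r\sqrt F)/n\le C\sqrt m/n.\tag{3}$$

Next, expanding $I+B=(\hat G+\lambda I+\sum_kP'_k[v_ku^\top])W$ gives
$$(I+B)G_\lambda^{1/2}=\big(P[h_nw^\top]+N\big)\,G_\lambda^{1/2}WG_\lambda^{1/2},$$
where
$$N=\lambda G_\lambda^{-1/2}+(P'_r-P)[uw^\top]+\sum_{k=1}^{r-1}(P'_k-P)[v_kw^\top]-P[v_0w^\top].$$
Put $Y=\|N\|_{\rm op}$ and $Z=\tau\|E_{r-1}(w)\|$. By (1),
$$(\mathbb EY^2)^{1/2}\le\sqrt\lambda+\sqrt{2F/m}+\sum_k\epsilon_k\sqrt{2F/2^k}+1/n\le C\sqrt{F/m}.$$
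As $\tau$ is $\mathcal F_{r-1}$-measurable, (2) and Step 2 give $\mathbb EZ^2\le CF/m$. Using (1) again, simultaneously for all $\|b\|\le2$,
$$\|b^\top(\hat\Gamma-\Gamma)\|\le Z\big(\|b\cdot h_n\|_P+2Y\big)+2\|M\|.\tag{4}$$

**Step 4: the excess risk.** Let $\omega$ be the output, let $\omega^*$ be an optimal weight vector, and put $b=\omega-\omega^*$. Line 5 gives $b^\top\hat\Gamma\tilde\omega\le0$, and $\|\tilde\omega\|\le\sqrt2$. By (4),
$$\begin{aligned}L(\omega\cdot h_n)-L(\omega^*\cdot h_n)&=2b^\top\Gamma\tilde\omega-\|b\cdot h_n\|_P^2\\&\le2\sqrt2\,\|b^\top(\hat\Gamma-\Gamma)\|-\|b\cdot h_n\|_P^2\\&\le2Z^2+4\sqrt2\,(ZY+\|M\|).\end{aligned}$$
Taking expectations and using (3) gives $\mathcal E\le C(F/m+\sqrt m/n)\le CF^{1/3}n^{-2/3}$. ∎

## Appendix C. Upper Bound in Theorem 3

Put $u=H_r$ and $S_{ab}=\|u^a-u^b\|_P^2$. Let $\rho\ge0$ be the smallest number such that, for all $a,b$,
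$$\big|(P_r-P)[(u^a-y)^2-(u^b-y)^2]\big|\le\frac{S_{ab}}{48}+\rho,\qquad|\hat S_{ab}-S_{ab}|\le\frac{S_{ab}}2+\rho .$$
The functions averaged here are bounded by $4$ and have second moment at most $16S_{ab}$. Bernstein's inequality and a union bound give $\Pr(\rho>t)\le4F^2e^{-cmt}$, so $\mathbb E\rho\le C\ln F/m$.

Define $\Delta$ as in Appendix A. The functions in $\Delta_k$ are bounded by $4\epsilon_k$, so Hoeffding's inequality gives $\mathbb E\Delta\le C\sqrt{m\ln F}/n$.

Write $L_a=L(h_n^a)$, and let $o$ be the best cue. For every $a$,
$$L_a-L_o\le\hat L(e_a)-\hat L(e_o)+S_{ao}/48+\rho+2\Delta .$$
The choices of $i$ and $j$ ensure that $\hat L(e_i)\le\hat L(e_o)$ and
$$\hat L(e_j)-\hat L(e_o)\le\tfrac18(\hat S_{ij}-\hat S_{io})\le\tfrac3{16}S_{ij}-\tfrac1{16}S_{io}+\tfrac14\rho .$$
Add the bounds for $a=i$ and $a=j$, and use $S_{jo}\le2S_{ij}+2S_{io}$. The terms in $S_{io}$ cancel, leaving
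$$L_i+L_j-2L_o\le\tfrac14S_{ij}+3\rho+4\Delta .$$

The output has risk $\frac12(L_i+L_j)-\frac14\|h_n^i-h_n^j\|_P^2$. Since $\|h_n-u\|_\infty\le m/n$, we have $\|h_n^i-h_n^j\|_P^2\ge S_{ij}/2-4(m/n)^2$. The terms in $S_{ij}$ now cancel too, and
$$\mathcal E\le C\Big(\frac{\ln F}m+\frac{\sqrt{m\ln F}}n+\frac{m^2}{n^2}\Big)\le C\Big(\frac{\ln F}n\Big)^{2/3}.\qquad∎$$

## Appendix D. Lower Bounds in Theorems 1–3

We begin with a standard testing bound of Assouad type.

**Lemma 3.** *Let $d\le m$ and $\theta=\frac19\sqrt{d/m}$, and let $\sigma$ be uniform on $\{\pm1\}^d$. Each of $m$ independent examples reveals a uniform index $i\le d$ and two independent signs of mean $\theta\sigma_i$. A test example reveals a uniform index $I$ and one sign of mean $\theta\sigma_I$. Every randomized statistic $U\in[-1,1]$ of these observations satisfies $\mathbb E[\sigma_IU]\le1/4$.*

***Proof.*** Condition on $I$ and on the other coordinates of $\sigma$. Signs of means $\theta$ and $-\theta$ have Kullback–Leibler divergence at most $3\theta^2$. The two laws of the observations thus have divergence at most $3\theta^2(2m/d+1)\le1/9$. By Pinsker's inequality, their total variation distance is below $1/4$. ∎

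Except in the last construction, $\sigma$ and $\theta$ are as in Lemma 3, and $I$ is uniform on $\{1,\dots,d\}$. Given $I$, the signs $\zeta$ and $-\delta$ are independent, each with mean $\theta\sigma_I$. Write $[q]_s$ for $q$ clipped to $[-s,s]$. A direct computation gives
$$\mathbb E_\zeta|q-s\zeta|\ge s-\theta\sigma_I[q]_s,\quad\text{with equality for }|q|\le s.\tag{5}$$

**Parameters for Theorem 1.** Suppose first that $\kappa\ge12$. Take $m=\lceil8n/\kappa\rceil$, $\epsilon=m/n$ and $d=\lfloor\kappa^2/128\rfloor$. Then
$$1\le d\le\min\{m,F-1\},\qquad\frac8\kappa\le\epsilon\le\frac9\kappa,\qquad d\epsilon^2\le\frac23,\qquad\theta\epsilon\ge\frac1{54}\sqrt{\frac\kappa n}.$$
By Lemma 1, it suffices to prove an auxiliary excess risk of at least $c\theta\epsilon$.

**Huber loss.** Put $s=\epsilon/4$, so that $s\ge2/\beta$, and let
$$A=\tfrac12e_I,\qquad D=\tfrac12\delta e_{d+1},\qquad y=s(\delta+\zeta).$$
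Flipping $\sigma_I$ exchanges the laws of $\delta$ and $\zeta$. The law of $(A,y)$ therefore does not depend on $\sigma$.

Write an arbitrary prediction as $s\delta+q$. By the inequality $\varphi_\beta(z)\ge|z|-1/(2\beta)$, (5) and Lemma 3, its expected risk is at least
$$s-\frac1{2\beta}-\frac{\theta s}4 .$$
The vector $\omega=(s\sigma,\frac12,0,\dots,0)$ lies in $\mathbb B$ and gives $q=s\sigma_I/2$. Its residuals have size at least $s/2\ge1/\beta$, so its risk is exactly $s-1/(2\beta)-\theta s/2$. The excess risk is at least $\theta s/4$.

**Hinge loss.** Let $y$ be independent of everything else, with $\Pr(y=1)=2/3$. A prediction $p$ then has expected loss at least $\frac13+\frac13|p-\frac12|$, with equality for $p\ge-\frac12$.

With probability $1/2$, take the *anchor* $A=\frac23e_{d+1}$, $D=0$. Otherwise take
$$A=\tfrac23e_{d+1}+\tfrac16e_I,\qquad D=\tfrac16\delta e_{d+1}.$$
Put $s=\epsilon/8$. For any $\omega$, write $\omega_{d+1}=\frac34+\gamma$ and $q_i=\frac23\gamma+\frac16\omega_i$. At the anchor, $|p-\frac12|=\frac23|\gamma|$. Elsewhere, $|p-\frac12|\ge|q_I+s\delta|-|\gamma|/6$.

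The terms in $|\gamma|$ have a nonnegative sum. By (5) and Lemma 3, every linear rule therefore has
$$\mathbb E|p-\tfrac12|\ge\tfrac s2(1-\theta/4).$$
The vector $(6s\sigma,\frac34,0,\dots,0)$ has squared norm $\frac9{16}(1+d\epsilon^2)\le1$. Its predictions are positive, and it achieves $\mathbb E|p-\frac12|=\frac s2(1-\theta)$. The excess risk is at least $\theta s/8$.

**The case $\kappa<12$.** Here the rate $n^{-1/2}$ suffices. Use a constant input, $f_t=e_1$, and Lemma 3 with $d=1$ and $m=n$. For the Huber loss take $y=2\zeta$. The calculation above, with $s=2$ and comparator $\sigma e_1$, gives excess risk at least $\theta/2$. For the hinge loss take $y=\zeta$. The risk of $p$ is at least $\frac12-\theta\sigma[p]_{1/2}$, with equality at $p=\sigma/2$, so the excess risk is at least $3\theta/8$. This completes the proof of Theorem 1.

**Square loss.** Let $d=\min\{F,\lfloor\sqrt n\rfloor\}$ and $m=\lceil(dn)^{2/3}\rceil$, so that $d\le m\le n$. Let $y$ be an independent uniform sign, and put $A=0$ and $D=y\zeta e_I$.

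The regression function is $\theta\sigma\cdot D$. It is realized by $\omega=\theta\sigma/\epsilon$, whose norm is $dn/(9m^{3/2})\le1$. Clipping a prediction to $[-\theta,\theta]$ can only bring it closer to the regression function. By Lemma 3, the excess risk is therefore at least
$$\inf_U\theta^2\,\mathbb E(U-\sigma_I)^2\ge\theta^2/2\ge c\,d^{1/3}n^{-2/3}.$$
Lemma 1 completes the proof of Theorem 2.

**Selection.** Let $m=\lfloor(n^2\ln F/16)^{1/3}\rfloor$, and let the parameter $\sigma$ be uniform on $\{1,\dots,F\}$. Take $A=0$, let $D$ be uniform on $\{\pm1\}^F$, and let $y$ be a sign with $\mathbb E[y\mid D]=\epsilon D^\sigma$. The label is uniform for every $\sigma$, as Lemma 1 requires.

The $m$ examples have divergence at most $m\epsilon^2\le(\ln F)/16$ from the uniform law. Every estimator of $\sigma$ therefore errs with probability at least $1/4$, by Fano's inequality for $F\ge3$ and by Pinsker's inequality for $F=2$.

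The candidate regression functions $\epsilon D^j$ are at mutual $L_2$ distance $\sqrt2\epsilon$. Estimate $\sigma$ by the candidate nearest to the rule's output. Whenever this estimate is wrong, the excess risk is at least $\epsilon^2/2$. Its expectation is thus at least $\epsilon^2/8\ge c(\ln F/n)^{2/3}$, and Lemma 1 completes the proof of Theorem 3. ∎
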